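\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,enumitem}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{coro}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfX}{\boldsymbol{X}}
\newcommand{\bfY}{\boldsymbol{Y}}
\newcommand{\bfU}{\boldsymbol{U}}
\newcommand{\bfV}{\boldsymbol{V}}
\newcommand{\bfR}{\boldsymbol{R}}
\newcommand{\bfL}{\boldsymbol{L}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\DeclareMathOperator{\E}{E}

\begin{document}

\title{On the Terminal Complete Record from Random Vectors with Dependent Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
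\maketitle

\begin{abstract}
Consider independent copies of a random vector in $\R^d$ which produce, with probability one, only finitely many complete records. Falk, Khorrami Chokami and Padoan computed the law of the terminal one for independent and continuously distributed components. We drop both of these assumptions, and we invert the map from the parent law to the law of the terminal record. Call a law irreducible if it does not split into two parts, one lying entirely below the other. For an irreducible parent, the complete records read backwards are distributed as the lower complete records of a sample from the law of the terminal record. In general, the law of the terminal record determines the top irreducible part of the parent and nothing more. We also find all laws of terminal records: a continuous distribution function with copula $C$ occurs if and only if $C(t,\dots,t)<t$ on $(0,1)$ and $\int_0^1C(t,\dots,t)\,t^{-2}\,\diff t<\infty$. For independent uniform components and $d\ge2$ we obtain the Mellin transform of the terminal record in closed form, and a uniform approximation of its distribution function in high dimension.
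\end{abstract}

\textbf{Keywords and phrases:} Complete records, terminal record, time reversal, characterization of distributions, copula.

\section{Introduction}

Throughout, $\bfX_1,\bfX_2,\dots$ are independent and identically distributed (iid) random vectors in $\R^d$ with law $\mu$ and distribution function (df) $F$. We call $\mu$ the parent law. It may have atoms and dependent components. We write $\bfx<\bfy$ if $x_i<y_i$ for every $i$, and $\bfx\nless\bfy$ for the negation of this statement.

The observation $\bfX_k$ is a \emph{complete record} if $\bfX_j<\bfX_k$ for all $j<k$, and a \emph{lower complete record} if $\bfX_k<\bfX_j$ for all $j<k$. Put
\[
I_k:=\indic(\bfX_k\text{ is a complete record}),\qquad
N:=\sum_{k\in\N}I_k,\qquad T:=\sup\{k:I_k=1\}.
\]
A univariate sequence with continuous df has infinitely many records; see \citet{ABN} and \citet{Nev} for the classical theory. In higher dimensions $N$ is often finite, and then there is a \emph{terminal record} $\bfX_T$.

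Complete records have been studied by \citet{GR89,GR95,GR96}, \citet{Gn}, \citet{HT} and \citet{DFZ}, among others. The df of $\bfX_T$ was computed by \citet[Theorem 2.5]{FKP} for independent components with continuous margins. Their formula is an inclusion--exclusion sum over the finite sets of possible record times.

In this paper we treat every parent for which $\bfX_T$ exists. We ask what the law $\nu$ of $\bfX_T$ is, how much of $\mu$ it determines, and which laws $\nu$ can occur. All three answers come from one equation, which for continuous $F$ reads
\begin{equation}\label{eq:intro}
\nu(\diff\bfx)=\frac{1-\nu\{\bfy:\bfy>\bfx\}}{1-F(\bfx)}\,\mu(\diff\bfx).
\end{equation}
Wherever the numerator is positive, this equation is unchanged if we exchange $\mu$ and $\nu$ and reverse the order.

In Section \ref{sec:terminal} we prove \eqref{eq:intro} in general form and solve it. Section \ref{sec:reversed} contains the main result, Theorem \ref{th:main}, which inverts the map $\mu\mapsto\nu$ on irreducible laws and identifies its range. There we also parametrize the irreducible parents and estimate them from observed terminal records. In Section \ref{sec:indep} we return to independent continuous components. We obtain a closed form for the Mellin transform, and we replace the sufficient condition for the high-dimensional approximation in \citet[Corollary 2.4]{FKP} by a necessary and sufficient one.

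The closest earlier work for dependent components is that of \citet{GR89}. In a general partially ordered set they found the mean measure, the moments and the void probabilities of the point process of records. Lemma \ref{le:GR} belongs to their theory, and the series in Theorem \ref{th:law} can also be deduced from their void probabilities. To our knowledge the inversion, the description of the range and the parametrization in Section \ref{sec:reversed} are new, as are the results of Section \ref{sec:indep}.

\section{Terminal record}\label{sec:terminal}

For a probability measure $\mu$ on $\R^d$ put
\[
g_\mu(\bfy):=\mu\{\bfx:\bfx\nless\bfy\},\qquad
h_\mu(\bfx):=\mu\{\bfy:\bfx\nless\bfy\}.
\]
If $F$ is continuous, then $g_\mu=1-F$. The set $D=\{g_\mu=0\}$ is $\mu$-null. Indeed, by Fubini's theorem almost every pair in $D\times D$ satisfies both $\bfx<\bfy$ and $\bfy<\bfx$, which no pair does. Likewise $h_\mu>0$ $\mu$-almost everywhere. Hence the upper and lower \emph{hazard measures}
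\[
H_\mu(\diff\bfx):=\frac{\mu(\diff\bfx)}{g_\mu(\bfx)},\qquad
H^-_\mu(\diff\bfx):=\frac{\mu(\diff\bfx)}{h_\mu(\bfx)}
\]
are $\sigma$-finite and equivalent to $\mu$. We write $\lambda(\mu):=H_\mu(\R^d)$. The reflection $\bfx\mapsto-\bfx$ exchanges $g$ and $h$, $H$ and $H^-$, and upper and lower complete records. Every statement below therefore has a reflected version.

Let $\Delta_n:=\{(\bfx_1,\dots,\bfx_n):\bfx_1<\dots<\bfx_n\}$. The $n!$ sets obtained from $\Delta_n$ by permuting the vectors are disjoint. Thus the $n$-fold product of a finite measure $H$ satisfies
\begin{equation}\label{eq:fact}
H^n(\Delta_n)\le \frac{H(\R^d)^n}{n!}.
\end{equation}
We include a proof of the following facts from \citet{GR89}.

\begin{lemma}\label{le:GR}
For $n\in\N$ and measurable $f\ge0$,
\begin{equation}\label{eq:moments}
\E\sum_{k_1<\dots<k_n}I_{k_1}\cdots I_{k_n}f(\bfX_{k_1},\dots,\bfX_{k_n})
=\int_{\Delta_n}f\,\diff H_\mu^n.
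\end{equation}
In particular $\E(N)=\lambda(\mu)$. We have $N<\infty$ almost surely if $\lambda(\mu)<\infty$, and $N=\infty$ almost surely otherwise.
\end{lemma}

\begin{proof}
Put $k_0=0$. By transitivity, $I_{k_1}=\dots=I_{k_n}=1$ if and only if $\bfX_{k_1}<\dots<\bfX_{k_n}$ and $\bfX_m<\bfX_{k_j}$ whenever $k_{j-1}<m<k_j$. The corresponding term in \eqref{eq:moments} has expectation
\[
\int_{\Delta_n}f(\bfx_1,\dots,\bfx_n)\prod_{j=1}^n
\bigl(1-g_\mu(\bfx_j)\bigr)^{k_j-k_{j-1}-1}\mu(\diff\bfx_j).
\]
Summing the geometric series gives \eqref{eq:moments}.

It remains to consider $\lambda(\mu)=\infty$. Dropping the restriction to $\Delta_2$ in the last display gives $\E(I_jI_k)\le\E(I_j)\E(I_{k-j})$ for $j<k$. So $N_m=I_1+\dots+I_m$ satisfies $\E(N_m^2)\le\E(N_m)+2\E(N_m)^2\le3\E(N_m)^2$. The Paley--Zygmund inequality yields $\Pr(N\ge\E(N_m)/2)\ge1/12$ for all $m$, whence $\Pr(N=\infty)>0$. The event $\{N=\infty\}$ is invariant under finite permutations of the observations, so it has probability one by the Hewitt--Savage law.
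\end{proof}

Thus $\lambda(\mu)<\infty$ is exactly the condition for $\bfX_T$ to exist. In that case we denote the law of $\bfX_T$ by $\Phi(\mu)$. Similarly, if $H_\nu^-$ is finite, then $\Psi(\nu)$ denotes the law of the last lower complete record in an iid sequence with law $\nu$.

\begin{lemma}\label{le:volterra}
Let $H$ be a finite measure with total mass $\lambda$, and let $\nu$ be a probability measure with $\nu(\diff\bfx)=h_\nu(\bfx)H(\diff\bfx)$. Then, for every Borel set $A$,
\begin{equation}\label{eq:series}
\nu(A)=\sum_{n=1}^\infty(-1)^{n-1}H^n\{\bfx_1\in A,\ \bfx_1<\dots<\bfx_n\}.
\end{equation}
The partial sums are alternately upper and lower bounds, and the error after $m$ terms is at most $\lambda^{m+1}/(m+1)!$. In particular, $H$ determines $\nu$.
\end{lemma}

\begin{proof}
Let $c_n$ be the measure of the set in the $n$-th term, and let $r_n$ be the integral of $h_\nu(\bfx_n)$ over this set with respect to $H^n$. Then $r_1=\nu(A)$ and $0\le r_n\le c_n$. From
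\[
h_\nu(\bfx)=1-\int_{\bfy>\bfx}h_\nu(\bfy)\,H(\diff\bfy)
\]
we get $r_n=c_n-r_{n+1}$. Hence $\nu(A)=\sum_{n\le m}(-1)^{n-1}c_n+(-1)^mr_{m+1}$, and \eqref{eq:fact} completes the proof.
\end{proof}

\begin{theorem}\label{th:law}
Suppose that $\lambda(\mu)<\infty$ and let $\nu=\Phi(\mu)$. Then
\begin{equation}\label{eq:joint}
\Pr(T=k,\ \bfX_T\in\diff\bfx)=\bigl(1-g_\mu(\bfx)\bigr)^{k-1}h_\nu(\bfx)\,\mu(\diff\bfx),\qquad k\in\N.
\end{equation}
The law $\nu$ is the unique probability measure satisfying
\begin{equation}\label{eq:key}
\nu(\diff\bfx)=h_\nu(\bfx)\,H_\mu(\diff\bfx),
\end{equation}
and it is given by \eqref{eq:series} with $H=H_\mu$. In particular, if $F$ is continuous,
\[
\Pr(\bfX_T\le\bfx)=\sum_{n=1}^\infty(-1)^{n-1}
\int_{\bfx_1\le\bfx,\ \bfx_1<\dots<\bfx_n}\ \prod_{j=1}^n\frac{F(\diff\bfx_j)}{1-F(\bfx_j)}.
\]
\end{theorem}

\begin{proof}
Let $\bfY$ be the terminal record of the shifted sequence $\bfX_{k+1},\bfX_{k+2},\dots$ It has law $\nu$ and is independent of $\bfX_1,\dots,\bfX_k$. On $\{I_k=1\}$, the complete records after time $k$ are precisely those complete records of the shifted sequence which exceed $\bfX_k$. The records of the shifted sequence increase and end with $\bfY$. So one of them exceeds $\bfX_k$ if and only if $\bfY$ does. Therefore, almost surely,
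\[
\{T=k\}=\{I_k=1,\ \bfX_k\nless\bfY\}.
\]
Conditioning on $\bfX_k$ gives \eqref{eq:joint}, and summing over $k$ gives \eqref{eq:key}. The rest is Lemma \ref{le:volterra}.
\end{proof}

Expanding each factor $1/(1-F(\bfx_j))$ in a geometric series turns the last formula into a sum over sets of record times. For independent components this is the expansion evaluated by \citet{FKP}.

\section{Reversed records}\label{sec:reversed}

The map $\Phi$ is not injective. For example, let $d\ge2$ and mix the uniform law on $(0,1)^d$ with any law on $(-\infty,0)^d$. The second part has no influence on the records once the cube has been visited. We shall see that this is the only kind of obstruction.

Call a Borel set $B$ an \emph{upper block} of $\mu$ if $\mu(B)>0$ and $\bfx<\bfy$ for $\mu^2$-almost every $(\bfx,\bfy)\in B^c\times B$. Call $\mu$ \emph{irreducible} if all its upper blocks have measure one. This property depends only on the null sets of $\mu$. It is preserved under reflection, as one sees by passing to complements.

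\begin{lemma}\label{le:top}
Suppose that $\lambda(\mu)<\infty$. Then $\mu$ has a smallest upper block $S$, up to null sets. The \emph{top part} $\mu^*:=\mu(\,\cdot\mid S)$ is irreducible and equivalent to $\Phi(\mu)$. Moreover, $\lambda(\mu^*)<\infty$ and $\Phi(\mu^*)=\Phi(\mu)$.
\end{lemma}

\begin{proof}
Put $\nu=\Phi(\mu)$ and let $B$ be any upper block. Almost surely, every observation outside $B$ is smaller than every observation in $B$. From the first visit to $B$ onwards, the complete records therefore coincide with those of the subsequence of observations in $B$. This subsequence is iid with law $\mu(\,\cdot\mid B)$. By Lemma \ref{le:GR},
\begin{equation}\label{eq:block}
\lambda\bigl(\mu(\,\cdot\mid B)\bigr)<\infty,\qquad
\Phi\bigl(\mu(\,\cdot\mid B)\bigr)=\nu,\qquad \nu(B)=1.
\end{equation}

Now take $S=\{h_\nu>0\}$. By \eqref{eq:key}, $\nu$ is equivalent to the restriction of $\mu$ to $S$, and so $\mu(S)>0$. For $\bfx\notin S$ we have $\bfx<\bfy$ for $\nu$-almost every $\bfy$, hence for $\mu$-almost every $\bfy\in S$. Thus $S$ is an upper block, and \eqref{eq:block} applies to it. For any upper block $B$, the equation $\nu(B)=1$ gives $\mu(S\setminus B)=0$, so $S$ is the smallest one. Finally, if $B$ is an upper block of $\mu^*$, then $B\cap S$ is an upper block of $\mu$, and so $\mu^*(B)=1$.
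\end{proof}

Let $\mathcal P^+$ be the set of irreducible laws $\mu$ with $H_\mu$ finite, and let $\mathcal P^-$ be the set of irreducible laws $\nu$ with $H^-_\nu$ finite. The following is our main result.

\begin{theorem}\label{th:main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\lambda(\mu)<\infty$ and $\nu=\Phi(\mu)$, then $\nu\in\mathcal P^-$, $H^-_\nu=H_{\mu^*}$ and $\Psi(\nu)=\mu^*$. Explicitly,
\[
\mu^*(A)=\sum_{n=1}^\infty(-1)^{n-1}
\int_{\bfx_1\in A,\ \bfx_1>\dots>\bfx_n}\ \prod_{j=1}^n\frac{\nu(\diff\bfx_j)}{h_\nu(\bfx_j)}.
\]
Two parents with finitely many complete records have the same law of the terminal record if and only if their top parts coincide.
\item A probability measure is the law of a terminal record if and only if it belongs to $\mathcal P^-$. The map $\Phi:\mathcal P^+\to\mathcal P^-$ is a bijection with inverse $\Psi$.
\item Let $\mu\in\mathcal P^+$ and let $\bfR_1<\dots<\bfR_N$ be the complete records of $\bfX_1,\bfX_2,\dots$ Let $\bfL_1>\dots>\bfL_{N'}$ be the lower complete records of an iid sequence with law $\Phi(\mu)$. Then, as sequences of random length,
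\[
(\bfR_N,\bfR_{N-1},\dots,\bfR_1)\overset{\mathcal D}{=}(\bfL_1,\bfL_2,\dots,\bfL_{N'}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{le:top} and Theorem \ref{th:law}, applied to $\mu^*$, we have $\nu(\diff\bfx)=h_\nu(\bfx)H_{\mu^*}(\diff\bfx)$. The measures $\nu$, $\mu^*$ and $H_{\mu^*}$ are equivalent. Hence $\nu$ is irreducible and $h_\nu>0$ almost everywhere with respect to $H_{\mu^*}$. Dividing by $h_\nu$ gives $H^-_\nu=H_{\mu^*}$, a finite measure. So $\nu\in\mathcal P^-$.

By the reflected version of Theorem \ref{th:law}, $\Psi(\nu)$ is the unique probability measure $\sigma$ with $\sigma(\diff\bfx)=g_\sigma(\bfx)H^-_\nu(\diff\bfx)$. But
\[
\mu^*(\diff\bfx)=g_{\mu^*}(\bfx)H_{\mu^*}(\diff\bfx)=g_{\mu^*}(\bfx)H^-_\nu(\diff\bfx).
\]
Therefore $\Psi(\nu)=\mu^*$, and the series is the reflected version of \eqref{eq:series}. Thus $\nu$ determines $\mu^*$. Conversely, $\mu^*$ determines $\nu=\Phi(\mu^*)$.

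(ii) By (i), every law of a terminal record lies in $\mathcal P^-$, and $\Psi(\Phi(\mu))=\mu$ for $\mu\in\mathcal P^+$. By reflection, $\Psi(\nu)\in\mathcal P^+$ and $\Phi(\Psi(\nu))=\nu$ for $\nu\in\mathcal P^-$.

(iii) Let $f:\R^d\to[0,1]$ be measurable. Expanding the product and using \eqref{eq:moments}, we obtain
\[
\E\prod_{j=1}^N\bigl(1-f(\bfR_j)\bigr)
=1+\sum_{n=1}^\infty(-1)^n\int_{\Delta_n}f(\bfx_1)\cdots f(\bfx_n)\,\diff H_\mu^n.
\]
The interchange of sum and expectation is justified by \eqref{eq:fact}. The same formula holds for the $\bfL_j$, with $H^-_{\Phi(\mu)}$ in place of $H_\mu$ and with decreasing tuples in place of increasing ones. The two measures agree by (i), and the integrand is symmetric. So the point processes $\{\bfR_j\}$ and $\{\bfL_j\}$ have the same generating functional, and hence the same law. Listing their points in decreasing order gives the assertion.
\end{proof}

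For a continuous df, membership in $\mathcal P^-$ depends only on the diagonal of the copula.

\begin{coro}\label{co:copula}
Let $G$ be a continuous df on $\R^d$ with copula $C$, and put $\delta(t)=C(t,\dots,t)$. Then $G$ is the df of the terminal record of some iid sequence if and only if
\begin{equation}\label{eq:diag}
\delta(t)<t\quad\text{for all }t\in(0,1)
\qquad\text{and}\qquad
\int_0^1\frac{\delta(t)}{t^2}\,\diff t<\infty.
\end{equation}
In that case $G$ has exactly one irreducible parent, and the df of this parent is continuous.
\end{coro}

\begin{proof}
Let $\bfY$ have df $G$, law $\nu$ and margins $G_i$. The variable $M=\max_iG_i(Y_i)$ has df $\delta$, and $M\le h_\nu(\bfY)\le dM$. Hence $H^-_\nu$ is finite if and only if
\[
\E(1/M)=1+\int_0^1\delta(t)\,t^{-2}\,\diff t<\infty.
\]

Next we show that the first condition in \eqref{eq:diag} is equivalent to irreducibility. Note that $\delta(t)\le t$ always holds. If $\delta(t)=t\in(0,1)$, then the events $\{G_i(Y_i)\le t\}$ coincide almost surely. So $\{\bfy:G_i(y_i)>t\text{ for all }i\}$ is an upper block of measure $1-t$. Conversely, let $B$ be an upper block of measure $1-t\in(0,1)$. Almost every $\bfx\notin B$ satisfies $1-G_i(x_i)\ge\nu(B)$, that is $G_i(x_i)\le t$, for all $i$. Thus $\delta(t)\ge\nu(B^c)=t$.

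Now apply Theorem \ref{th:main}(ii). The parent $\Psi(\nu)$ is equivalent to $\nu$ by Lemma \ref{le:top}, so its margins have no atoms.
\end{proof}

\begin{exam}
Let $d\ge2$. The independence copula satisfies \eqref{eq:diag}. If $\bfU_T$ is the terminal record of a uniform sample from $(0,1)^d$, then $(1,\dots,1)-\bfU_T$ has the law of the last lower complete record of such a sample. By Theorem \ref{th:main}(ii), iid copies of $(1,\dots,1)-\bfU_T$ have a terminal record which is exactly uniform on the cube.

A nondegenerate normal law is equivalent to a product of continuous laws and is therefore irreducible. Its probabilities $\Pr(I_k=1)$ are $O(k^{-\alpha})$ for some $\alpha>1$ \citep{Gn}. By symmetry it belongs to both $\mathcal P^+$ and $\mathcal P^-$.
\end{exam}

\begin{exam}
The function $\delta(t)=t/\log(e/t)$ is increasing and $2$-Lipschitz on $[0,1]$, with $\delta(t)\le t$ and $\delta(1)=1$. Any such function is the diagonal of a bivariate copula \citep{FN}. Let $\bfV$ follow this copula. The integral in \eqref{eq:diag} diverges, so the law of $\bfV$ is not that of a terminal record. By Lemma \ref{le:GR}, copies of $-\bfV$ produce infinitely many complete records, although $\delta(t)/t\to0$ as $t\downarrow0$. Thus asymptotic independence, which is quoted as a criterion for $N<\infty$ in \citet[Section 1]{FKP}, cannot replace the condition $\lambda(\mu)<\infty$.
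\end{exam}

By Theorem \ref{th:main}(i), an irreducible parent and its terminal record share one hazard measure. We now show that, after normalization, this measure can be any irreducible law $\rho$. Define
\[
(Kf)(\bfx):=\int\indic(\bfx\nless\bfy)f(\bfy)\,\rho(\diff\bfy),\quad f\in L^2(\rho),
\qquad
Z(t):=1+\sum_{n=1}^\infty(-t)^n\rho^n(\Delta_n).
\]
The function $Z$ is the partition function, at negative activity, of a gas in which incomparable points exclude each other. The role of the first zero of such functions is familiar from \citet{Sh}, \citet{SS} and \citet{Ho}.

We use Jentzsch's theorem in the following form \citep[Theorem V.6.6]{Sch}. Let a nonzero integral operator on $L^2(\rho)$ have a bounded nonnegative kernel, whose integral over $B^c\times B$ is positive whenever $0<\rho(B)<1$. Then its spectral radius is a positive eigenvalue, and the eigenspace is spanned by an almost everywhere positive function.

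\begin{theorem}\label{th:param}
For every irreducible law $\rho$ there is exactly one $\mu\in\mathcal P^+$ with $H_\mu=\lambda(\mu)\rho$. The expected number $\lambda(\mu)$ of complete records is the reciprocal of the spectral radius of $K$, and it is the smallest positive zero of $Z$. The $\rho$-densities of $\Phi(\mu)$ and of $\mu$ are the normalized positive eigenfunctions of $K$ and of its adjoint $K^*$, respectively.
\end{theorem}

\begin{proof}
We have $K\ne0$, because $\bfx<\bfy$ and $\bfy<\bfx$ exclude each other. Irreducibility of $\rho$ is the remaining hypothesis of Jentzsch's theorem, both for $K$ and for $K^*$. So their common spectral radius $r$ is positive, and there are almost everywhere positive probability densities $p,q$ with $K^*p=rp$ and $Kq=rq$.

Let $\mu=p\rho$ and $\nu=q\rho$. Then $g_\mu=K^*p=rp$ almost everywhere, so $H_\mu=\rho/r$ and $\mu\in\mathcal P^+$. Also $h_\nu=Kq=rq$ almost everywhere, so $\nu$ solves \eqref{eq:key} and $\nu=\Phi(\mu)$.

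Suppose that $H_\sigma=c\rho$ for a law $\sigma$ and a constant $c<\infty$. Then $\sigma=cg_\sigma\rho$, and thus $g_\sigma=cK^*g_\sigma$. Taking the inner product with $q$ gives $cr=1$. Hence $H_\sigma=H_\mu$, and $\sigma=\mu$ by the reflected version of Lemma \ref{le:volterra}.

Equation \eqref{eq:series} with $A=\R^d$ says that $Z(1/r)=0$. Conversely, let $t>0$ and $Z(t)=0$. The function
\[
f(\bfx)=1+\sum_{n=1}^\infty(-t)^n\rho^n\{\bfx<\bfy_1<\dots<\bfy_n\}
\]
is bounded by \eqref{eq:fact}, and $t\int f\,\diff\rho=1-Z(t)=1$. Therefore $f\neq0$ in $L^2(\rho)$ and
\[
f(\bfx)=1-t\int_{\bfy>\bfx}f(\bfy)\,\rho(\diff\bfy)=t\,(Kf)(\bfx).
\]
So $1/t$ is an eigenvalue of $K$, and $t\ge1/r$.
\end{proof}

\begin{exam}
Let $\rho$ be uniform on $(0,1)^d$, $d\ge2$. Then $Z(t)=\sum_{n\ge0}(-t)^n/(n!)^d$. Let $\lambda$ be its smallest positive zero. By \eqref{eq:series} and its reflected version, $\bfX_1$ and $\bfX_T$ have the densities
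\[
\lambda Z\Bigl(\lambda\prod_{i=1}^dx_i\Bigr)
\qquad\text{and}\qquad
\lambda Z\Bigl(\lambda\prod_{i=1}^d(1-x_i)\Bigr).
\]
Here the terminal record is distributed as the mirror image of the first observation. For $d=2$ we get the Bessel function $Z(t)=J_0(2\sqrt t)$ and $\E(N)=\lambda\approx1.446$.
\end{exam}

The inversion can be carried out on data. Suppose that only the terminal record is known from each of $n$ independent sequences.

\begin{prop}
Suppose that $\lambda(\mu)<\infty$, and let $\bfY_1,\bfY_2,\dots$ be iid with law $\Phi(\mu)$. Define weights recursively, in increasing order of the first components, by
\[
w_{n,j}=\frac{1-\sum_{l\le n:\,\bfY_l<\bfY_j}w_{n,l}}{\#\{l\le n:\bfY_j\nless\bfY_l\}},\qquad j\le n.
\]
Then $\mu_n(A):=\sum_{j\le n}w_{n,j}\indic(\bfY_j\in A)$ defines a probability measure, and $\mu_n(A)\to\mu^*(A)$ almost surely for each Borel set $A$.
\end{prop}

\begin{proof}
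Let $\nu_n$ be the empirical law of $\bfY_1,\dots,\bfY_n$. Its lower hazard measure is finite, and the recursion is the reflected version of \eqref{eq:key}. Thus $\mu_n=\Psi(\nu_n)$. Sample from $\nu_n$ by drawing indices with replacement. Deleting repeated indices does not alter the lower complete records, and what remains is a uniform random permutation. Therefore
\[
\mu_n(A)=\E(\xi_n\mid\mathcal E_n).
\]
Here $\xi_n$ indicates that the last lower complete record among $\bfY_1,\dots,\bfY_n$ lies in $A$, and $\mathcal E_n$ is the $\sigma$-field of events invariant under permutations of the first $n$ terms of the sequence.

By Theorem \ref{th:main}(i), the whole sequence has a last lower complete record $\bfY_{T'}$, with law $\mu^*$. For $n\ge m$,
\[
\bigl|\mu_n(A)-\Pr(\bfY_{T'}\in A\mid\mathcal E_n)\bigr|\le\Pr(T'>m\mid\mathcal E_n).
\]
Backward martingale convergence and the Hewitt--Savage law give $\limsup_n|\mu_n(A)-\mu^*(A)|\le\Pr(T'>m)$ almost surely. Now let $m\to\infty$.
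\end{proof}

\section{Independent components}\label{sec:indep}

In this section $d\ge2$, and the components of $\bfX_1$ are independent with continuous df $F_1,\dots,F_d$. The vectors $\bfU_k=(F_i(X_{k,i}))_{i\le d}$ are uniform on the cube, and almost surely they have the same complete record times as the $\bfX_k$. The next result gives the joint law of $T$, $N$ and $\bfU_T$. Its proof uses a change of measure which leads to the $F^\alpha$-scheme of univariate record theory; see \citet{Nev}.

\begin{theorem}\label{th:mellin}
Let $s_1,\dots,s_d\ge0$ and $a_m=\prod_{i=1}^d(m+s_i)^{-1}$. For $k\in\N$ and $z\in[0,1]$,
\begin{equation}\label{eq:triple}
\E\Bigl(z^N\,\indic(T=k)\prod_{i=1}^dU_{T,i}^{s_i}\Bigr)
=z\,a_k\prod_{m<k}\Bigl(1-\frac{1-z}{m^d}\Bigr)\prod_{m>k}(1-a_m).
\end{equation}
Moreover, with complex $r_1,\dots,r_d$ defined by $\prod_i(t+s_i)-1=\prod_i(t+r_i)$,
\begin{equation}\label{eq:mellin}
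\E\prod_{i=1}^dU_{T,i}^{s_i}=1-\prod_{m=1}^\infty(1-a_m)
=1-\prod_{i=1}^d\frac{\Gamma(1+s_i)}{\Gamma(1+r_i)},
\end{equation}
where $1/\Gamma$ is zero at the poles of $\Gamma$. For $d=2$ the variable $F(\bfX_T)$ is uniform on $(0,1)$.
\end{theorem}

\begin{proof}
Let $M$ have df $u^\alpha$ on $[0,1]$, and let $U$ be uniform and independent of $M$. Then $\Pr(M<U\le u)=u^{\alpha+1}/(\alpha+1)$. So the event $\{U>M\}$ has probability $1/(\alpha+1)$ and is independent of $\max(M,U)$, which has df $u^{\alpha+1}$.

Let $e_{m,i}$ indicate a record of component $i$ at time $m$, and let $M_{k,i}=\max_{m\le k}U_{m,i}$. By induction, $e_{1,i},\dots,e_{k,i},M_{k,i}$ are independent, $\Pr(e_{m,i}=1)=1/m$, and $M_{k,i}$ has df $u^k$. Let $Q$ be the probability measure with density
\[
\prod_{i=1}^d\frac{k+s_i}{k}\,M_{k,i}^{s_i}
\]
with respect to $\Pr$. Under $Q$ the components remain independent. The variables $e_{1,i},\dots,e_{k,i},M_{k,i}$ and the observations after time $k$ remain independent too. Among them only $M_{k,i}$ changes its law, and its df becomes $u^{k+s_i}$. Continuing the induction, all $e_{m,i}$ are independent under $Q$, with $Q(e_{m,i}=1)=1/(m+s_i)$ for $m>k$.

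Hence the $I_m$ are independent under $Q$, with success probability $m^{-d}$ for $m\le k$ and $a_m$ for $m>k$. On $\{T=k\}$ we have $U_{T,i}=M_{k,i}$. So the left-hand side of \eqref{eq:triple} equals $k^da_k\E_Q(z^N\indic(T=k))$, which is the right-hand side.

Put $b_k=\prod_{m>k}(1-a_m)$. For $z=1$ the right-hand side of \eqref{eq:triple} is $b_k-b_{k-1}$, and $b_k\to1$. Summation gives the first equality in \eqref{eq:mellin}. Next, $1-a_m=\prod_i(m+r_i)/(m+s_i)$, and $\sum_ir_i=\sum_is_i$ because $d\ge2$. The second equality now follows from the Weierstrass product for $1/\Gamma$.

For $d=2$ and $s_1=s_2=s>0$ we have $r_{1,2}=s\pm1$, and so
\[
\E\bigl(F(\bfX_T)^s\bigr)=1-\frac{\Gamma(1+s)^2}{\Gamma(s)\Gamma(s+2)}=\frac1{s+1}.
\]
These are the moments of the uniform law.
\end{proof}

Finally we let the dimension grow. \citet[Corollary 2.4]{FKP} showed that the ratio $\Pr(\bfX_T\le\bfy)/\Pr(\bfX_1\le\bfy)$ tends to one if the geometric mean of $F_1(y_1),\dots,F_d(y_d)$ has lower limit greater than $1/2$. Equation \eqref{eq:key} gives an approximation which holds uniformly in $\bfy$.

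\begin{prop}
For every $\bfy\in\R^d$ with $F(\bfy)>0$,
\begin{equation}\label{eq:ratio}
\left|\frac{\Pr(\bfX_T\le\bfy)}{\Pr(\bfX_1\le\bfy)}-1+\prod_{i=1}^d\Bigl(1-\frac{F_i(y_i)}2\Bigr)\right|
\le\varepsilon_d:=\sum_{m\ge2}m^{-d}\le\frac3{2^d}.
\end{equation}
Consequently, for fixed sequences $F_1,F_2,\dots$ and $y_1,y_2,\dots$ with all $F_i(y_i)>0$, the ratio converges to $1-\prod_{i\ge1}(1-F_i(y_i)/2)$ as $d\to\infty$. The limit equals one if and only if $\sum_iF_i(y_i)=\infty$.
\end{prop}

\begin{proof}
Let $\nu$ be the law of $\bfU_T$ and put $u_i=F_i(y_i)$. Let $\bfV$ be uniform on $\prod_i(0,u_i)$ and independent of the observations, and put $W=V_1\cdots V_d$. By \eqref{eq:key}, the ratio in \eqref{eq:ratio} equals $\E\bigl(h_\nu(\bfV)/(1-W)\bigr)$. Since $0\le h_\nu\le1$,
\[
0\le\E\Bigl(\frac{h_\nu(\bfV)}{1-W}\Bigr)-\E\bigl(h_\nu(\bfV)\bigr)\le\sum_{m\ge1}\E(W^m)\le\varepsilon_d.
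\]
Further, $1-\E(h_\nu(\bfV))=\Pr(\bfU_T>\bfV)$ and $\Pr(\bfU_1>\bfV)=\prod_i(1-u_i/2)$. As $\bfU_T\ge\bfU_1$, with equality if $T=1$,
\[
0\le1-\E\bigl(h_\nu(\bfV)\bigr)-\prod_{i=1}^d\Bigl(1-\frac{u_i}2\Bigr)\le\Pr(T\ge2)\le\varepsilon_d.
\]
Subtracting the second display from the first gives the first inequality in \eqref{eq:ratio}. The second follows from $\varepsilon_d\le2^{-d}+\int_2^\infty x^{-d}\,\diff x$. The infinite product vanishes exactly when $\sum_iu_i=\infty$.
\end{proof}

When all $F_i(y_i)$ tend to one, the left-hand side of \eqref{eq:ratio} tends to $2^{-d}$. Since $2^d\varepsilon_d\to1$, the bound $\varepsilon_d$ is asymptotically sharp.

\end{document}
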